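# Polynomial-Time Uniform Extrapolation of Revolute Manipulator Dynamics from Small Motions, with Learned Feasibility Conditions for State, Input, and Temporal Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding what a manipulator can do under state, input, and temporal (SIT) constraints requires its dynamics on the whole state space. An unknown manipulator, however, can safely be tested only in slow motions near a posture that it can hold. This study shows that such tests suffice for *every* serial revolute arm with viscous friction, at a cost polynomial in the number $n$ of joints. Geometry and mass distribution are unknown, and no genericity or excitation condition is imposed. The key is a Remez-type inequality for matrix products. It shows that a discrepancy between two arms on a box of radius $\rho$ grows by only a fixed power of $n/\rho$ over all configurations.

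We assume exact state measurements, a crude bound on the dynamics, a torque reserve at one posture, and a bounded disturbance that is independent of the controller's random draws. A continuous approximation-free policy then performs a safe experiment of polynomial duration. With high probability, the experiment recovers the inverse dynamics uniformly over all configurations and any bounded range of velocities and accelerations. It thereby determines the viable set for every prescribed time, up to an arbitrarily small constraint margin. The control authority required by quintic references from a box of initial states is also approximated in polynomial time. The degrees of these polynomials are large, so the guarantees are theoretical rather than tuning rules.

## 1 Introduction

The torque that a manipulator needs for a motion is fixed by the geometry and mass distribution of its links, and neither is known exactly in practice. Approximation-free controllers remove this difficulty from the feedback law. It returns when the task carries SIT constraints, because one must know beforehand that the task can be done. Kashyap, Jagtap, and Keshavan [1] propose an approximation-free policy for Euler-Lagrangian (EL) systems under these constraints, together with conditions on the control authority, the disturbance, and the initial state. Their conditions are computed from bounds on the unknown system matrices, and they leave the learning of such conditions as future work.

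This learning problem appears circular, since a fast or distant motion cannot be tried safely until it is known to be feasible. One must therefore extrapolate from small motions. The dynamics is analytic, so exact local data determine it, but analyticity gives no useful stability. For example, $\prod_k\sin^2(q_k/2)$ has the trigonometric form of an inertia entry. It is at most $(\rho/2)^{2n}$ on $[-\rho,\rho]^n$, yet equals $1$ elsewhere. This study shows that a rigid arm cannot hide a feature in this way.

**Table 1.** Qualitative comparison with related studies.

| Method | Unknown geometry | Model error bound away from the data | Feasibility conditions |
|---|---|---|---|
| Approximation-free control [1]–[3] | ✓ | No model is learned | Sufficient, from prior bounds |
| Parameter regression [6], [7] | ✗ | Under an excitation condition | – |
| Kernel and tensor models [8]–[10] | ✓ | Not given | – |
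| This study | ✓ | Uniform, polynomial in $n$ | Necessary and sufficient up to a margin |

### 1.1 Background

The studies [1]–[3] derive feasibility from prior norm bounds. The study [4] under-approximates reachable sets from local dynamics and Lipschitz constants. For general smooth uncertainty, finite data cannot certify a plan that leaves the observed region [5].

When the geometry is known, the torque is linear in the inertial parameters, which can be estimated along exciting trajectories [6], [7]. When it is unknown, the polynomial kernels of [8], [9] contain the true dynamics, but their feature spaces grow exponentially with $n$. Low-rank tensor models are used for inverse dynamics in [10] and for other dynamical laws in [11]. Low rank alone does not give uniform accuracy, since the example above has rank one.

The closest mathematical antecedent is the rank concentration theorem of [12] for products of invertible matrices of bounded size. It gives an exact zero test of polynomial size, but no error bound. Our main inequality is a quantitative counterpart, in the spirit of Turán's lemma for exponential sums [13]. The dimension-free inequalities of [14] concern polynomials of bounded total degree, whereas the total degree here grows with $n$.

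Our predictor uses the cross pattern of samples from [15]. It also borrows from Liu and Moitra [16] the idea of keeping coefficients on spanning prefixes bounded by convex optimization at prediction time. Their guarantee concerns low-rank distributions in total variation.

### 1.2 Contributions

To our knowledge, no earlier result extrapolates the dynamics of every arm from local noisy data with an error that is both uniform and polynomial in $n$. The contributions are as follows.

1. An anti-concentration inequality is proved for products of independent block triangular matrices with orthogonal diagonal blocks. For fixed matrix size, its constant is polynomial in the number of factors (*Lemma* 1).
2. The inertia and gravity terms of every serial revolute arm are reconstructed at all configurations from $O(n\log^2(n/\rho\delta))$ postures in a box of radius $\rho$, with probability $1-\delta$. Arbitrary data errors are amplified only polynomially (*Theorem* 1).
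3. The learned dynamics characterizes the viable set up to an arbitrarily small margin. It also gives, in polynomial time, the control authority required by the references of [1] for a constant target (*Theorem* 2).
4. Under *Assumptions* 1–4 below, a continuous approximation-free policy collects the data safely in polynomial time. It then achieves prescribed-time prescribed-bound (PTPB) convergence from the learned viable set (*Theorem* 3).

Section 2 formulates the problem. Section 3 gives the feasibility analysis, and Section 4 the controller and the experiment. Section 5 treats a lower bound, branched mechanisms, and limitations. Section 6 concludes. No result of [1] is used in the proofs.

## 2 Problem Formulation

### 2.1 Preliminaries

*Notations*: The Euclidean norm and its induced norm are written $\|\cdot\|$. The supremum of $|g|$ over the whole domain of $g$ is $\|g\|_{\sup}$. The $j$th unit vector is $\mathbf 1_j$, and $z_{\le k}=(z_1,\dots,z_k)$, with similar notation for other ranges. For a box $\mathcal Z$, the box $\mathcal Z_s$ is obtained by moving each face inward by $s$. Running times count operations on real numbers, including sines, cosines, and uniform random draws.

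**Definition 1.** Let $\Phi_k:\Omega_k\to\mathbb R^{w\times w}$ be continuous maps on compact metric spaces, called *stages*. The map
$$y(z)=\Phi_n(z_n)\cdots\Phi_1(z_1)\,y_0$$
is a *rigid product of width $w$* if all $\Phi_k(z_k)$ are block upper triangular with orthogonal diagonal blocks, in one fixed basis and for one fixed partition. A random vector $Z$ with independent components $Z_k\in\Omega_k$ is *$(L,\beta)$-regular* if
$$\mathbb P\big(|\phi(Z_k)|\ge\|\phi\|_{\sup}/L\big)\ge\beta>0$$
for every $k$ and every linear combination $\phi$ of the entries of $\Phi_k$.

**Lemma 1.** *Let $y$ be a rigid product of width $w$, let $Z$ be $(L,\beta)$-regular, and put $\Lambda=1+(L+2)n$. Then every function $g=b^\top y$ satisfies*
$$\mathbb P\big(|g(Z)|\ge\Lambda^{1-w}\|g\|_{\sup}\big)\ge(1+1/\beta)^{1-w}.\tag{1}$$

For the proof, see *Appendix* A.1.

**Remark 1.** Applying regularity one variable at a time would give only $L^{-n}$ and $\beta^n$. In (1), the exponents depend on the width instead of the length. The bound involves neither the sizes of the off-diagonal blocks nor any condition number.

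**Definition 2.** A *chain function of type $(w,w')$* has the form
$$f(z)=y(z_1,\dots,z_{j-1})^\top\Sigma\,y'(z_n,\dots,z_j).$$
Here $\Sigma$ is constant, and $y,y'$ are rigid products of widths $w,w'$ whose stages act in the listed order. An empty product is constant. For $1\le k<n$, let $\mathcal F_k^-$ be the span of the functions $f(\cdot,z_{>k})$, and let $\mathcal F_k^+$ be the span of the functions $f(z_{\le k},\cdot)$.

**Lemma 2.** *Let $f$ have type $(w,w')$, let $Z$ be $(L,\beta)$-regular for all its stages, and put $\bar w=w+w'-2$.*

*(a) $\mathbb P(|f(Z)|\ge\Lambda^{-\bar w}\|f\|_{\sup})\ge(1+1/\beta)^{-\bar w}$.*

*(b) Each space $\mathcal F_k^\pm$ has dimension at most $\max(w,w')$. Suppose $\beta=1/2$, and let $z^1,\dots,z^m$ be independent copies of $Z$, where $m\ge c\log(\Lambda/\delta)$ and $c$ depends only on $w,w'$. With probability at least $1-\delta$,*
$$\|g\|_{\sup}\le\Gamma\max_{\ell}|g(z^\ell)|\quad\text{for all }k\text{ and all }g\in\mathcal F_k^\pm,\qquad\Gamma=2\Lambda^{\bar w}.\tag{2}$$

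For the proof, see *Appendix* A.2.

### 2.2 Problem Statement

Consider the EL system
$$\tau(q,\dot q,\ddot q)+d(t)=u,\qquad\tau(q,v,a):=M(q)a+C(q,v)v+G(q)+Fv,\tag{3}$$
with state $x=(q,\dot q)$ constrained to a box $\mathcal X$ and input $u$ constrained to a box $\mathcal U=\prod_j[u_j^-,u_j^+]$. The matrix $C$ is formed from the Christoffel symbols of $M$, and $F=\operatorname{diag}(F_k)\ge0$.

The system is a serial arm with $n$ revolute joints, numbered from the base. In homogeneous coordinates, link $l$ has pose
$$\mathcal T_l=A_1\cdots A_l,\qquad A_k=e^{q_k\Xi}E_k,$$
where $\Xi$ generates rotation about the third axis and $E_k\in SE(3)$. The kinetic and potential energies are
$$\mathcal K=\tfrac12\sum_l\operatorname{tr}(\dot{\mathcal T}_lJ_l\dot{\mathcal T}_l^\top)+\tfrac12\sum_k\iota_k\dot q_k^2,\qquad-\sum_l g_0^\top\mathcal T_lJ_l\mathbf 1_4.\tag{4}$$
Here $J_l$ is the $4\times4$ second-moment matrix of link $l$, $\iota_k$ is a rotor inertia, and $g_0\in\mathbb R^3\times\{0\}$ is gravity. Two standard properties follow.

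**Property 1.** $\dot M-2C$ is skew-symmetric.

**Property 2.** The entries of $M$ and $G$ are trigonometric polynomials of degree at most two in each $q_k$. As a function of $q_j$, the entry $G_j$ is a linear combination of $\cos q_j$ and $\sin q_j$.

In particular, $S_j(q):=\partial_jG_j(q)=G_j(q+\frac\pi2\mathbf 1_j)$. Checking the harmonics one by one also shows that every trigonometric polynomial $\phi$ of degree at most two satisfies
$$\phi'(\theta)=\phi(\theta+\tfrac\pi4)-\phi(\theta-\tfrac\pi4)-\tfrac{\sqrt2-1}2\big[\phi(\theta+\tfrac\pi2)-\phi(\theta-\tfrac\pi2)\big].\tag{5}$$
Hence $\|\phi'\|_{\sup}\le3\|\phi\|_{\sup}$.

**Assumption 1.** The quantities $E_k,J_k,\iota_k,F_k,g_0$ are unknown. The state is measured exactly.

**Assumption 2.** A number $B\ge1$ is known such that $B^{-1}I\le M(q)\le BI$ and $\|G(q)\|\le B$ for all $q$. The coefficients $F_k$ and all state and input limits are at most $B$ in modulus.

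**Assumption 3.** The disturbance is measurable and satisfies $\|d(t)\|_\infty\le\bar d\le B$, with $\bar d$ known. During the experiment, it is independent of the controller's random draws.

**Assumption 4.** The experiment starts at rest at a posture $q^\circ$. For a known $\mu\in(0,1]$, we have $(q^\circ,0)\in\mathcal X_\mu$ and $G(q^\circ)\in\mathcal U_{\bar d+\mu}$.

The actuators are not required to overcome gravity away from $q^\circ$. Below, $\mathsf P$ stands for $(2nB)^c$ with a sufficiently large absolute constant $c$, which may differ between occurrences. By (5), the first two derivatives of $M$ and $G$ are bounded by $\mathsf P$.

**Problem 1.** Without violating the constraints, learn in polynomial time enough about (3) to determine which SIT tasks are feasible, and execute them with approximation-free feedback.

### 2.3 Chain Structure of the Dynamics

**Lemma 3.** *(a) The functions $M_{ij}$, $G_j$, and $S_j$ are chain functions of type $(6,10)$ in the angles $z_k=q_k$. The entries of their stages are trigonometric polynomials of degree at most two.*

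*(b) For every $R>0$, the torque $\tau_j$ is a chain function of type $(33,50)$ in the variables $z_k=(q_k,v_k,a_k)$ with $|v_k|,|a_k|\le R$. The entries of its stages have trigonometric degree at most two in $q_k$ and polynomial degree at most two in $(v_k,a_k)$.*

The proof, in *Appendix* A.3, rearranges the recursive Lagrangian formulation of [17].

## 3 Feasibility Analysis

This section first extrapolates local data to all configurations and then derives the feasibility conditions. Fix $\rho\in(0,1]$ and set
$$L=(4\pi/\rho)^4,\qquad\Lambda=1+(L+2)n,\qquad\Theta_k=q_k^\circ+\{0,\pm\rho/2,\pm\rho\}.$$
Draw $z^1,\dots,z^m$ independently and uniformly from $q^\circ+[-\rho,\rho]^n$. The $5nm^2$ *test postures* are
$$(z^\ell_{<k},\ \theta,\ z^{\ell'}_{>k}),\qquad1\le k\le n,\quad\theta\in\Theta_k,\quad1\le\ell,\ell'\le m.\tag{6}$$

Suppose that a function $f$ is measured at these postures with errors at most $\eta>0$. Trigonometric interpolation of degree two in $\theta$ gives $m\times m$ matrices $\hat H_k(\theta)$, indexed by $(\ell,\ell')$. Let $\hat H_k^\circ$ be the matrix whose $\ell$th row is the $\ell$th row of $\hat H_k(z_k^\ell)$.

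For any configuration $q$, put $c_0=\mathbf 1_1\in\mathbb R^m$ and $\lambda=mL\eta$. Let $c_1,\dots,c_{n-1}\in\mathbb R^m$ minimize
$$\sum_{k=1}^{n-1}\Big(\big\|\hat H_k(q_k)^\top c_{k-1}-\hat H_k^{\circ\top}c_k\big\|^2+\lambda^2\|c_k\|^2\Big),\tag{7}$$
and define $\hat f(q)=c_{n-1}^\top\hat H_n(q_n)\mathbf 1_1$. The normal equations of (7) are positive definite and block tridiagonal, so one evaluation costs $O(nm^3)$ operations.

**Theorem 1.** *Let $f$ be one of the functions $M_{ij},G_j,S_j$ of any arm of the form (4).*

*(a) Let $\tilde f$ be the corresponding function of any other such arm with $n$ joints. Let $\mathcal Q$ consist of the postures in $\prod_k\Theta_k$ that differ from $q^\circ$ in at most 30 joints. Then*
$$\|f-\tilde f\|_{\sup}\le\Lambda^{30}\max_{\mathcal Q}|f-\tilde f|.\tag{8}$$

*(b) There is an absolute constant $c$ such that, if $m\ge c\log(\Lambda/\delta)$, the following holds with probability at least $1-\delta$ over the test postures. For every $\eta>0$ and all data errors of size at most $\eta$,*
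$$\|\hat f-f\|_{\sup}\le32\,m\,\Lambda^{29}\eta.\tag{9}$$

For the proof, see *Appendix* A.4.

**Remark 2.** The suprema are over all configurations. No bound on lengths or masses is needed, and axes may be parallel, intersecting, or arbitrarily close to either. The geometry need not be identifiable, since the predictor never estimates it. Part (a) also validates any CAD or fitted model by a fixed set of local tests.

We now turn to the SIT constraints. Let a reference $x_r(t)$, a time $T>0$, and a bound $\epsilon>0$ be given.

**Definition 3.** The *viable set* $\mathcal C$ consists of the initial states for which some continuous feedback $\mathfrak u(t,x)\in\mathcal U$ achieves robust PTPB convergence. That is, for every measurable $d$ with $\|d(t)\|_\infty\le\bar d$, every solution stays in $\mathcal X$ and satisfies $\|x(t)-x_r(t)\|_\infty\le\epsilon$ for $t\ge T$. The feedback may depend on the initial state and on the true model.

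By *Assumption* 2, there is a known $\bar a\le\mathsf P$ such that $(q,v)\in\mathcal X$ and $\tau(q,v,a)\in\mathcal U$ imply $\|a\|_\infty\le\bar a$. For a torque map $\tau'$ and a margin $s\ge0$, let $\mathcal S_s[\tau']$ be the set of initial values $(r(0),\dot r(0))$ of curves $r$ with Lipschitz derivative that satisfy

- $(r,\dot r)\in\mathcal X_s$, $\|\ddot r\|_\infty\le\bar a$, and $\tau'(r,\dot r,\ddot r)\in\mathcal U_{\bar d+s}$ for almost all $t\ge0$;
- $\|(r,\dot r)-x_r\|_\infty\le\epsilon-s$ for all $t\ge T$.

Such a curve is called a *witness*. A predictor $\hat\tau$ is *$\sigma$-accurate* if
$$\|\hat\tau(q,v,a)-\tau(q,v,a)\|_\infty\le\sigma\big(1+\|v\|_1^2+\|a\|_1\big)\quad\text{for all }(q,v,a)\in\mathbb R^{3n}.\tag{10}$$

For a constant target $q^*$, the time-based generator (TBG) references of [1] are, with $\bar t=t/T\in[0,1]$,
$$r=q^*+(1-10\bar t^3+15\bar t^4-6\bar t^5)(q(0)-q^*)+T(\bar t-6\bar t^3+8\bar t^4-3\bar t^5)\dot q(0).\tag{11}$$
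For a box $\mathcal X^0\subset\mathcal X$ of initial states and $(q^*,0)\in\mathcal X$, let $\tau_j^+$ and $\tau_j^-$ be the maximum and minimum of $\tau_j(r,\dot r,\ddot r)$ over $\mathcal X^0\times[0,T]$.

**Theorem 2.** *Let Assumptions 1–4 hold, let $\hat\tau$ be $\sigma$-accurate, and let $s\in(0,1]$.*

*(a) If $\sigma\le s/\mathsf P$, then for all $T$, $\epsilon$, and $x_r$,*
$$\mathcal S_{3s}[\tau]\subset\mathcal S_{2s}[\hat\tau]\subset\mathcal S_s[\tau]\subset\mathcal C\subset\mathcal S_0[\tau].\tag{12}$$

*(b) Suppose that $1/\sigma$ exceeds a fixed polynomial in $n,B,T,1/T,1/s$. Then a randomized algorithm computes all $\tau_j^\pm$ to within $s$, with probability at least $1-\delta$. Its number of operations and evaluations of $\hat\tau$ is polynomial in these quantities and $\log(1/\delta)$.*

For the proof, see *Appendix* A.5.

**Remark 3.** By (12), the learned condition $x(0)\in\mathcal S_{2s}[\hat\tau]$ is sufficient for feasibility. It is also necessary up to a margin in the constraints, even against controllers that know the model.

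**Remark 4.** The actuators can reproduce all references (11) under all disturbances exactly when $u_j^+\ge\tau_j^++\bar d$ and $u_j^-\le\tau_j^--\bar d$ for every $j$. Part (b) therefore gives the minimum control authority and the maximum disturbance for these references to any accuracy. In [1], these quantities are bounded through matrix norms. Whether (11) stays in $\mathcal X$ is checked joint by joint and needs no model.

## 4 Approximation-Free Control Design

### 4.1 Controller and Experiment Design

For a reference $r$, define $e=q-r$ and the filtered error $\chi=\dot e+e$. The same policy is used for learning and for the task:
$$u_j=\min\{u_j^+,\max\{u_j^-,-K\chi_j\}\},\qquad K>0.\tag{13}$$

The experiment visits the test postures (6) in turn and finally returns to $q^\circ$. Each transfer is a rest-to-rest reference (11) of duration 3. At each test posture $p$, each joint $j$ is moved during $N$ consecutive unit intervals according to
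$$r(t_\ell+t)=p+\varsigma_\ell\,\alpha\,\omega(t)\mathbf 1_j,\qquad\omega(t)=t^3(1-t)^3,\quad0\le t\le1.$$
The $\varsigma_\ell$ are independent uniform signs, and $0<\alpha\le\rho$. Using random signs to cancel an arbitrary exogenous disturbance follows [18].

The polynomials $1,\omega,\dot\omega,\ddot\omega$ have different degrees, so they admit a dual basis for the weight $t(1-t)$. Multiplying by this weight gives fixed polynomials $\psi_0,\psi_1,\psi_2$ that vanish at $0$ and $1$ and satisfy
$$\int_0^1\psi_i\,dt=0,\qquad\int_0^1\psi_i\,\omega^{(i')}dt=\begin{cases}1,&i=i',\\0,&i\ne i',\end{cases}\qquad i,i'\in\{0,1,2\}.$$
For each $p$ and $j$, the experiment records
$$Y_i=\frac1{N\alpha}\sum_{\ell=1}^N\varsigma_\ell\int_0^1\psi_i(t)\,u(t_\ell+t)\,dt.\tag{14}$$
The vectors $Y_0,Y_1,Y_2$ estimate $\partial_jG(p)$, $F\mathbf 1_j$, and $M(p)\mathbf 1_j$, respectively.

Applying (7) to these data gives $\hat M_{ij}$ and $\hat S_j$. Put $\hat G_j(q)=\hat S_j(q-\frac\pi2\mathbf 1_j)$, and read $\hat F_j$ from $Y_1$ at any one test posture. With $\hat\partial_k$ denoting the right side of (5) in the variable $q_k$, define
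$$\hat\tau_i=\sum_j\hat M_{ij}a_j+\sum_{j,k}\big(\hat\partial_k\hat M_{ij}-\tfrac12\hat\partial_i\hat M_{jk}\big)v_jv_k+\hat G_i+\hat F_iv_i.\tag{15}$$

### 4.2 Stability Analysis

The next lemma is a saturated form of the passivity argument of [19].

**Lemma 4.** *Let Assumption 2 hold and $\|d(t)\|_\infty\le\bar d$. Let $s,\nu\in(0,1]$ and $R\ge1$. Suppose that $\dot r$ is Lipschitz, that $\|\dot r\|_\infty,\|\ddot r\|_\infty\le R$, and that $\tau(r,\dot r,\ddot r)\in\mathcal U_{\bar d+s}$ almost everywhere. If $e(0)=\dot e(0)=0$ and $K\ge\mathsf PR^2/(s^2\nu)$, then (13) gives $\|e\|,\|\dot e\|\le\nu$ for all $t\ge0$.*

*Proof*: From (3), we have $M\dot\chi+C\chi+F\chi=u-\Delta$, where
$$\Delta=M(q)(\ddot r-\dot e)+\big(C(q,\dot q)+F\big)(\dot r-e)+G(q)+d.$$
While $\|e\|,\|\dot e\|\le1$, the vector $\Delta$ differs from $\tau(r,\dot r,\ddot r)+d$ by at most $\mathsf PR^2\max(\|e\|,\|\dot e\|)$. Put $\nu'=\min\{\nu,s/(2\mathsf PR^2)\}$.

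As long as $\|\chi\|\le\nu'/2$, the equation $\dot e=-e+\chi$ gives $\|e\|,\|\dot e\|\le\nu'$, and hence $\Delta\in\mathcal U_{s/2}$. If $|\chi_j|\ge B/K$, then $u_j$ is at the limit opposing $\chi_j$, so $\chi_j(u_j-\Delta_j)\le-s|\chi_j|/2$. Otherwise,
$$\chi_j(u_j-\Delta_j)\le2B^2/K\le-s|\chi_j|/2+3B^2/K.$$
By *Property* 1, the function $V=\frac12\chi^\top M\chi$ therefore satisfies
$$\dot V\le-\tfrac s2\|\chi\|+3nB^2/K.$$
Thus $\dot V\le0$ whenever $\|\chi\|\ge\zeta:=6nB^2/(Ks)$. Since $V(0)=0$, we obtain $V\le B\zeta^2/2$ and $\|\chi\|\le B\zeta$. The choice of $K$ makes $B\zeta<\nu'/2$, so $\|\chi\|$ never reaches $\nu'/2$. ∎

**Theorem 3.** *Let Assumptions 1–4 hold, and let $\sigma,\delta\in(0,1)$ and $0<\rho\le\mu/\mathsf P$. The parameters of the experiment can be chosen from the known quantities so that the following hold.*

*(a) For every outcome of the random draws, the input is continuous and lies in $\mathcal U$. The state lies in $\mathcal X$ and satisfies $\|x-(q^\circ,0)\|_\infty\le3\rho$. The duration, the gain, and the cost of evaluating $\hat\tau$ are polynomial in $n,B,1/\rho,1/\sigma,\log(1/\delta)$.*

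*(b) With probability at least $1-\delta$, the predictor (15) is $\sigma$-accurate.*

*(c) Suppose that this event occurs and that $\sigma\le s/\mathsf P$ with $s\in(0,1]$. For any $T,\epsilon,x_r$ and any initial state in $\mathcal S_{2s}[\hat\tau]$, take a witness as the reference in (13), with $K\ge\mathsf P/s^3$. Then the policy achieves robust PTPB convergence under the state and input constraints.*

*Proof*: Choose $m=O(\log(n/\rho\delta))$ so that (9) holds for all $M_{ij}$ and $S_j$ simultaneously with probability at least $1-\delta/2$. Set
$$\eta=\frac{\sigma}{160\,m\Lambda^{29}},\qquad\alpha=\min\Big\{\rho,\frac\eta{\mathsf P}\Big\},\qquad N=\Big\lceil\frac{\mathsf P}{\alpha^2\eta^2}\log\frac{2nm}\delta\Big\rceil,\qquad K=\frac{\mathsf P}{\mu^2\alpha^2}.$$

(a) A transfer moves each joint by at most $2\rho$. Its speed is at most $\frac{15}8\cdot\frac{2\rho}3$, and its acceleration is at most $\frac{10}{\sqrt3}\cdot\frac{2\rho}9$. Also $|\omega|,|\dot\omega|,|\ddot\omega|\le1$. Hence $r-q^\circ$, $\dot r$, and $\ddot r$ have maximum norm at most $2\rho$ throughout the experiment.

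For $\rho\le\mu/\mathsf P$, *Assumption* 4 then gives $\tau(r,\dot r,\ddot r)\in\mathcal U_{\bar d+\mu/2}$. *Lemma* 4 gives $\|e\|,\|\dot e\|\le\alpha^2\le\rho$, so the state remains within $3\rho\le\mu$ of $(q^\circ,0)$. The input is continuous because $r$ is continuously differentiable. The duration is $5nm^2(3+nN)+3$, and (15) requires $O(n^3)$ solutions of (7).

(b) Write (3) as
$$u=\tfrac{d}{dt}(M\dot q)-\nabla_q\mathcal K+G+F\dot q+d.$$
During one unit interval, $q-p$ and $\dot q$ equal $\varsigma_\ell\alpha\omega\mathbf 1_j$ and $\varsigma_\ell\alpha\dot\omega\mathbf 1_j$ up to errors of size $\alpha^2$. In particular, $\|\nabla_q\mathcal K\|\le\mathsf P\alpha^2$.

Multiply by $\psi_i$, integrate the first term by parts, and expand about $p$. Since $\int\psi_i=0$, the term $G(p)$ disappears. Up to an error of size $\mathsf P\alpha^2$, we obtain
$$\int\psi_iu=\varsigma_\ell\alpha\Big[\partial_jG(p)\!\int\psi_i\omega+F\mathbf 1_j\!\int\psi_i\dot\omega+M(p)\mathbf 1_j\!\int\psi_i\ddot\omega\Big]+\int\psi_id.$$
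The error in (14) is therefore a term of size at most $\mathsf P\alpha\le\eta/2$, plus $(N\alpha)^{-1}\sum_\ell\varsigma_\ell\int\psi_id$.

The intervals are fixed in advance, and $d$ is independent of the signs. Hoeffding's inequality [20] states that, for fixed numbers $|b_\ell|\le b$,
$$\mathbb P\Big(\Big|\frac1N\sum_\ell\varsigma_\ell b_\ell\Big|>\xi\Big)\le2e^{-N\xi^2/(2b^2)}.$$
Apply it conditionally on $d$, with $b=O(B)$ and $\xi=\alpha\eta/2$. A union bound shows that all $O(n^3m^2)$ recorded numbers have error at most $\eta$, with probability at least $1-\delta/2$.

By (9), all entries of $\hat M$, $\hat G$, and $\hat F$ then have uniform error at most $\sigma/5$. By (5), the estimated derivatives have error at most $3\sigma/5$. The error in (15) is thus at most
$$\tfrac\sigma5\big(\|a\|_1+\tfrac92\|v\|_1^2+1+\|v\|_1\big),$$
which implies (10).

(c) By (10), a witness for $\mathcal S_{2s}[\hat\tau]$ is a witness for $\mathcal S_s[\tau]$. Apply *Lemma* 4 with $\nu=s$ and $R=\max(B,\bar a)$. The state stays within $s$ of $(r,\dot r)$, which gives the state constraint and the PTPB bound. The input constraint holds by (13). ∎

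**Remark 5.** One experiment serves every reference and every prescribed time. The learned model only selects the reference, and the feedback remains approximation-free. The accuracy $\sigma$ may be far smaller than $\bar d$, although the disturbance need not have zero mean.

## 5 Results and Discussion

### 5.1 Necessity of the Chain Structure

Norm bounds, bounded trigonometric degree, and low tensor rank do not suffice for Theorem 1, even together. Consider the inertia matrices $I$ and
$$M^p(q)=(1+\Psi_p(q))I,\qquad\Psi_p(q)=\prod_k\cos^2\frac{q_k-p_k}2.$$
They lie between $I$ and $2I$. Their entries have degree at most one in each angle and tensor rank at most two. Their Coriolis terms are bounded independently of $n$, since
$$\|\nabla\Psi_p\|^2\le\sum_i\sin^2\frac{q_i-p_i}2\prod_{k\ne i}\cos^2\frac{q_k-p_k}2\le1.$$

**Proposition 1.** *Suppose that an algorithm adaptively measures the inertia at $N$ postures anywhere in the configuration space, with arbitrary errors of size at most $\eta$. If it achieves uniform error below $1/2$ with probability at least $2/3$ on every member of this family, then $N\ge2^n\eta/3$.*

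*Proof*: Run the algorithm on $I$ with exact answers, and independently draw $p$ uniformly from the torus. For each $q$, the mean of $\Psi_p(q)$ is $2^{-n}$. By Markov's inequality, $\Psi_p\le\eta$ at all queries with probability at least $1-N2^{-n}/\eta$. On this event, the same answers are admissible for $M^p$.

Since $M^p(p)=2I$, an output that is correct for $I$ is wrong for $M^p$. The average failure probability on $M^p$ is therefore at least $2/3-N2^{-n}/\eta$. This must be at most $1/3$. ∎

### 5.2 Branched Mechanisms

**Corollary 1.** *Theorems 2(a) and 3 also hold for fixed-base kinematic trees with revolute joints and known connectivity, under Assumptions 1–4.*

*Proof*: Properties 1–2 and Lemma 4 remain valid, and $M_{ij}=0$ unless one of the two joints supports the other. Let $f$ be $S_j$, or $M_{ij}$ with $i$ equal to $j$ or an ancestor of $j$. Up to a constant, $f$ is a sum of contributions of the links $l$ carried by joint $j$. Each contribution depends only on the joints on the path from the base to $l$.

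Let $q^{[l]}$ agree with $q$ on that path and with $q^\circ$ elsewhere, and let $l^-$ be the parent of $l$. Then
$$f(q)=f(q^{[j]})+\sum_{l\text{ a strict descendant of }j}\big(f(q^{[l]})-f(q^{[l^-]})\big).$$
Indeed, for the contribution of any one link, the terms off its path vanish and the remaining terms telescope.

Each configuration on the right leaves only the joints of one base-to-leaf path through $j$ displaced. With the other joints locked at $q^\circ$, the tree is a serial arm, so Theorem 1(b) applies. Use the test postures (6) for each of the at most $n$ such paths. The error grows by a factor of at most $2n$, which is absorbed by reducing $\eta$. ∎

### 5.3 Comparison With Related Studies

The conditions in [1]–[3] need no experiment, but they assign the same answer to all plants with the same prior bounds. Condition (12) describes the particular arm. Unlike [6], [7], it needs neither the geometry nor an excitation condition. Unlike the general smooth uncertainty of [5], a rigid arm can be certified far from the data.

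The results have the following limits.

- The exponents and absolute constants are large and have not been optimized. For six or seven joints, the bounds do not indicate a practical advantage, and no simulation is reported.
- Prismatic joints, closed chains, nonviscous friction, and state measurement noise are not treated.
- Condition (12) characterizes the viable set, but no polynomial algorithm is claimed for finding a general witness. The polynomial-time feasibility computation concerns serial arms and the references (11).

## 6 Conclusion

The dynamics of every serial revolute arm extrapolates from a small box to all configurations with only polynomial loss. Under Assumptions 1–4, an arm that can hold one posture can therefore learn its SIT feasibility conditions safely and in polynomial time, up to any chosen margin. The loss is polynomial because each joint transmits a bounded number of quantities by a rigid motion, which is the structure captured by Lemma 1. The smallest valid exponents in Theorem 1 and the extension to closed chains remain open.

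## A Proofs for Lemmas and Theorems

### A.1 Proof for Lemma 1

Fix $\kappa>1$. Conjugation by $\operatorname{diag}(I,tI,t^2I,\dots)$ multiplies each off-diagonal block by a positive power of $t$. After the corresponding change of $b$ and $y_0$, it preserves $g$, and it also preserves regularity. Taking $t$ small, we may assume that every stage and its inverse have norm at most $\kappa^{1/n}$.

Put $y_k(z)=\Phi_k(z_k)\cdots\Phi_1(z_1)y_0$ and
$$\gamma=1+1/\beta,\qquad C_0=\kappa^2,\qquad C_r=\kappa^2\big(1+n(L+2\kappa)C_{r-1}\big).$$
We prove the following by induction on $r$.

*Claim $(r)$.* For every $0\le k\le n$, every subspace $\mathcal W$ of dimension $r$, and every $\xi\ge0$,
$$\mathbb P\big(\operatorname{dist}(y_k(Z),\mathcal W)>\xi\big)<\gamma^{-r}\quad\Longrightarrow\quad\sup_z\operatorname{dist}(y_k(z),\mathcal W)\le C_r\xi.$$

For $r=0$, some $z$ has $\|y_k(z)\|\le\xi$. Hence $\|y_0\|\le\kappa\xi$, and every $y_k(z)$ has norm at most $\kappa^2\xi$. Now let $r\ge1$, and let $\vartheta<\gamma^{-r}$ be the probability in the claim.

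*Step 1: subspaces at earlier stages.* For each $i\le k$, Fubini's theorem gives values of $Z_{i+1},\dots,Z_k$ for which the conditional probability is at most $\vartheta$. Let $\mathcal W_i$ be the inverse image of $\mathcal W$ under the corresponding product of stages. Then $\dim\mathcal W_i=r$, $\mathcal W_k=\mathcal W$, and
$$\mathbb P\big(\operatorname{dist}(y_i(Z),\mathcal W_i)>\kappa\xi\big)\le\vartheta.\tag{16}$$
Since $y_0$ is deterministic and $\vartheta<1$, we have $\operatorname{dist}(y_0,\mathcal W_0)\le\kappa\xi$.

*Step 2: one arbitrary stage applied to a random vector.* Fix $z$ and $1\le i\le k$. Write $\Phi=\Phi_i(z_i)$ and $Y=y_{i-1}(Z)$. Let $\Pi$ and $Q$ be the orthogonal projectors onto $\mathcal W_{i-1}$ and $\mathcal W_i^\perp$.

Condition on a value of $Y$ with $\|Q\Phi Y\|>L\kappa\xi$. For a suitable unit vector $b'$, the function $\phi=b'^\top Q\Phi_i(\cdot)Y$ has supremum greater than $L\kappa\xi$. By regularity, $\operatorname{dist}(y_i(Z),\mathcal W_i)>\kappa\xi$ with conditional probability at least $\beta$. Thus (16) gives
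$$\mathbb P(\|Q\Phi Y\|>L\kappa\xi)\le\vartheta/\beta.$$
Combine this with (16) for $i-1$. Outside an event of probability at most $\gamma\vartheta<\gamma^{1-r}$,
$$\|Y-\Pi Y\|\le\kappa\xi,\qquad\|Q\Phi\Pi Y\|\le(L+\kappa)\kappa\xi.\tag{17}$$

*Step 3: reduction of the dimension.* Let $\bar y=y_{i-1}(z)$. We show that
$$\|Q\Phi\Pi\bar y\|\le C_{r-1}(L+2\kappa)\kappa\xi.\tag{18}$$
Assume that the left side is nonzero. Let $b''$ be the unit vector along $Q\Phi\Pi\bar y$, and put $c=\Pi\Phi^\top Qb''$. Then
$$c\in\mathcal W_{i-1},\qquad0<\|c\|\le\kappa,\qquad c^\top\bar y=\|Q\Phi\Pi\bar y\|.$$
The subspace $\mathcal W'=\mathcal W_{i-1}\cap c^\perp$ has dimension $r-1$. Whenever (17) holds,
$$\operatorname{dist}(Y,\mathcal W')\le\|Y-\Pi Y\|+\frac{|c^\top Y|}{\|c\|}\le\frac{(L+2\kappa)\kappa\xi}{\|c\|}.$$
Claim $(r-1)$, applied at stage $i-1$, now gives
$$\frac{c^\top\bar y}{\|c\|}\le\operatorname{dist}(\bar y,\mathcal W')\le C_{r-1}\frac{(L+2\kappa)\kappa\xi}{\|c\|}.$$
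The factor $\|c\|$ cancels, which proves (18).

*Step 4: summation.* Splitting $\bar y$ into $\Pi\bar y$ and $\bar y-\Pi\bar y$ gives
$$\operatorname{dist}(y_i(z),\mathcal W_i)\le\kappa^{1/n}\operatorname{dist}(y_{i-1}(z),\mathcal W_{i-1})+C_{r-1}(L+2\kappa)\kappa\xi.$$
Iterating from $i=1$ to $k$ proves Claim $(r)$.

Finally, assume $g\not\equiv0$, and take $r=w-1$, $k=n$, and $\mathcal W=b^\perp$. If $\mathbb P(|g(Z)|>\xi)<\gamma^{1-w}$, then $\|g\|_{\sup}\le C_{w-1}\xi$. Letting $\kappa\downarrow1$ gives $\|g\|_{\sup}\le\Lambda^{w-1}\xi$. Hence $\mathbb P(|g(Z)|>\xi)\ge\gamma^{1-w}$ for every $\xi<\Lambda^{1-w}\|g\|_{\sup}$. Letting $\xi$ increase to this value proves (1). ∎

### A.2 Proof for Lemma 2

(a) Let $z^*$ maximize $|f|$. Apply Lemma 1 to $f(\cdot,z^*_{\ge j})$. Then condition on $Z_{<j}$ and apply it to $f(Z_{<j},\cdot)$, whose supremum is at least $|f(Z_{<j},z^*_{\ge j})|$. The two bounds multiply.

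(b) Suppose first that $k<j$. Every member of $\mathcal F_k^-$ has the form $b^\top y_k(z_{\le k})$, and every member of $\mathcal F_k^+$ has the form
$$\big(\Phi_{j-1}(z_{j-1})\cdots\Phi_{k+1}(z_{k+1})\,b\big)^\top\Sigma\,y',\qquad b\in\mathbb R^w.$$
The case $k\ge j$ is symmetric, with $w'$ in place of $w$. This proves the dimension bound and shows that (a) applies to every member of these spaces.

The unit sphere of each space, in the supremum norm, has a $1/\Gamma$-net of at most $(1+2\Gamma)^{\max(w,w')}$ points. By (a), each net point has modulus at least $2/\Gamma$ at some sample, except with probability $(1-3^{-\bar w})^m$. A union bound over the fewer than $2n$ nets gives total failure probability at most $\delta$ for the stated $m$. Outside this event, every function of norm one has modulus at least $1/\Gamma$ at some sample. ∎

### A.3 Proof for Lemma 3

Put $\Xi_0=-g_0\mathbf 1_4^\top$, which belongs to $se(3)$. The Lagrange equations for (4) give
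$$\tau_j=\sum_{l\ge j}\operatorname{tr}\big[(\ddot{\mathcal T}_l+\Xi_0\mathcal T_l)J_l(\partial_j\mathcal T_l)^\top\big]+\iota_ja_j+F_jv_j.$$
With $\mathcal T_0=I$ and $A_{kl}=A_k\cdots A_l$, define
$$V_k=\mathcal T_k^{-1}\dot{\mathcal T}_k,\qquad W_k=\mathcal T_k^{-1}(\ddot{\mathcal T}_k+\Xi_0\mathcal T_k),$$
$$(D_k,D_k',D_k'')=\sum_{l\ge k}(A_{kl},\dot A_{kl},\ddot A_{kl})\,J_lA_{kl}^\top.$$
For $l\ge j$, we have $\partial_j\mathcal T_l=\mathcal T_{j-1}\Xi A_{jl}$ and
$$\ddot{\mathcal T}_l+\Xi_0\mathcal T_l=\mathcal T_{j-1}\big(W_{j-1}A_{jl}+2V_{j-1}\dot A_{jl}+\ddot A_{jl}\big).$$
In both expressions, $\mathcal T_{j-1}$ multiplies a matrix whose last row is zero. It therefore acts as a rotation and cancels in the trace. Hence
$$\tau_j=\operatorname{tr}\big[(W_{j-1}D_j+2V_{j-1}D_j'+D_j'')\Xi^\top\big]+\iota_ja_j+F_jv_j.\tag{19}$$

Write $A=A_k$ and $O=a_k\Xi+v_k^2\Xi^2$, so that $\dot A=v_k\Xi A$ and $\ddot A=OA$. Then
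$$
\begin{aligned}
V_k&=A^{-1}(V_{k-1}+v_k\Xi)A,\\
W_k&=A^{-1}(W_{k-1}+2v_kV_{k-1}\Xi+O)A,\\
D_k&=A(D_{k+1}+J_k)A^\top,\\
D_k'&=AD_{k+1}'A^\top+v_k\Xi D_k,\\
D_k''&=AD_{k+1}''A^\top+2v_k\Xi AD_{k+1}'A^\top+OD_k.
\end{aligned}
$$
The initial values are $V_0=0$, $W_0=\Xi_0$, and $D_{n+1}=D'_{n+1}=D''_{n+1}=0$.

These recursions are linear and block triangular in $(1,V,W)$ and in $(1,D,D',D'')$. Their diagonal maps are the identity, $X\mapsto A^{-1}XA$, and $X\mapsto AXA^\top$. The matrices $A$, $A^{-1}$, and $A^\top$ are block triangular with orthogonal diagonal blocks. The same holds for their Kronecker products, after a fixed reordering.

Add one coordinate to the second recursion, to which $\iota_ja_j+F_jv_j$ is added at stage $j$. Then (19) is bilinear in two rigid products of widths $33$ and $50$. The degree bounds are read from the recursions. This proves (b).

For (a), set $v=0$ in (19). Both $G_j$ and $M_{ij}$, for $i\le j$, equal $\operatorname{tr}(W_{j-1}D_j\Xi^\top)$, apart from the constant $\iota_j$ in $M_{jj}$. Here $W_k=A_k^{-1}W_{k-1}A_k$. For $G_j$, this recursion starts from $W_0=\Xi_0$. For $M_{ij}$, it starts from $W_{i-1}=\Xi$, and the earlier stages are identities.

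The matrix $W$ stays in the six-dimensional space $se(3)$, on which conjugation is block triangular with two rotation blocks. The matrix $D_k$ is symmetric, and its last diagonal entry is a constant mass. Its other nine entries and the coordinate $1$ form a rigid product of width ten. Indeed, the diagonal maps are rotation of a symmetric $3\times3$ matrix, rotation of a vector, and the identity. Finally, $S_j$ is a translate of $G_j$. ∎

### A.4 Proof for Theorem 1

*Interpolation in one angle.* Let $\theta_0<\dots<\theta_4$ lie in an interval of length $2\rho$, with consecutive gaps at least $\rho/4$. The Lagrange basis for trigonometric polynomials of degree two is
$$\prod_{i'\ne i}\frac{\sin((\theta-\theta_{i'})/2)}{\sin((\theta_i-\theta_{i'})/2)},\qquad i=0,\dots,4.$$
Since $|\sin(t/2)|\ge|t|/\pi$ for $|t|\le\pi$, the sum of their moduli is at most $L\sum_i1/(i!(4-i)!)=2L/3$. Thus every such polynomial satisfies
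$$\|\phi\|_{\sup}\le\tfrac23L\max_i|\phi(\theta_i)|.\tag{20}$$

(a) Let $Z_k$ take each of the four values in $\Theta_k\setminus\{q_k^\circ\}$ with probability $\vartheta\le1/5$, and equal $q_k^\circ$ otherwise. By (20), $Z$ is $(L,\vartheta)$-regular. Taking direct sums in Lemma 3(a) shows that $g=f-\tilde f$ has type $(12,20)$. Lemma 2(a) gives
$$\mathbb P\big(|g(Z)|\ge\Lambda^{-30}\|g\|_{\sup}\big)\ge(1+1/\vartheta)^{-30}.$$
On the other hand, $\mathbb P(Z\notin\mathcal Q)\le(4n\vartheta)^{31}$, which is smaller for small $\vartheta$. Some point of $\mathcal Q$ therefore satisfies the inequality inside the probability. This proves (8).

(b) A subset of $q_k^\circ+[-\rho,\rho]$ of measure greater than $\rho$ contains five points with gaps at least $\rho/4$. To see this, select them greedily from a compact subset of measure greater than $\rho$. By (20), the set where $|\phi|<\|\phi\|_{\sup}/L$ therefore has measure at most $\rho$ in this interval. The uniform distribution on the box is thus $(L,1/2)$-regular. By Lemmas 2 and 3, (2) holds with $\Gamma=2\Lambda^{14}$, with probability at least $1-\delta$. Assume that it holds.

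Let $H_k(\theta)$ and $H_k^\circ$ be the matrices obtained from exact data, so that
$$H_k(\theta)_{\ell\ell'}=f(z^\ell_{<k},\theta,z^{\ell'}_{>k})\quad\text{for all }\theta.$$
By (20), they differ from the estimated matrices by at most $\lambda=mL\eta$ in norm.

Fix $q$. By (2) and the Hahn–Banach theorem, there are vectors $c_k^*$ with $\|c_k^*\|_1\le\Gamma$ such that
$$g(q_{\le k})=\sum_\ell c^*_{k,\ell}\,g(z^\ell_{\le k})\quad\text{for all }g\in\mathcal F_k^-.$$
Put $c_0^*=c_0$. Both $H_k(q_k)^\top c_{k-1}^*$ and $H_k^{\circ\top}c_k^*$ have entries $f(q_{\le k},z^{\ell'}_{>k})$, so they are equal. The value of (7) at $c^*$ is therefore at most $5n\lambda^2\Gamma^2$.

Let $\varrho_k=\hat H_k(q_k)^\top c_{k-1}-\hat H_k^{\circ\top}c_k$ at the minimizer. The Cauchy–Schwarz inequality gives
$$\sum_{k\ge1}\|\varrho_k\|\le\sqrt5\,n\lambda\Gamma,\qquad\lambda\sum_{k\ge1}\|c_k\|\le\sqrt5\,n\lambda\Gamma.\tag{21}$$

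Define $f_k=\sum_\ell c_{k,\ell}f(z^\ell_{\le k},q_{>k})$, so that $f_0=f(q)$. The difference $f_{k-1}-f_k$ is the value at $q_{>k}$ of
$$\sum_\ell c_{k-1,\ell}f(z^\ell_{<k},q_k,\cdot)-\sum_\ell c_{k,\ell}f(z^\ell_{\le k},\cdot)\ \in\ \mathcal F_k^+.$$
The values of this function at the samples form the vector $H_k(q_k)^\top c_{k-1}-H_k^{\circ\top}c_k$. By (2),
$$|f_{k-1}-f_k|\le\Gamma\big(\|\varrho_k\|+\lambda\|c_{k-1}\|+\lambda\|c_k\|\big).$$
Also $|f_{n-1}-\hat f(q)|\le\lambda\|c_{n-1}\|$. Summing and using (21), we obtain
$$|f(q)-\hat f(q)|\le\Gamma\big(3\sqrt5\,n\lambda\Gamma+\lambda\big)\le8n\lambda\Gamma^2\le32\,m\Lambda^{29}\eta.$$
The event (2) depends neither on $q$ nor on the data errors, so (9) follows. ∎

### A.5 Proof for Theorem 2

(a) Along a witness, $\|v\|_\infty\le B$ and $\|a\|_\infty\le\bar a$. For $\sigma\le s/\mathsf P$, (10) bounds the torque error by $s$, which proves the first two inclusions. The third follows from Lemma 4 with $\nu=s$.

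For the last inclusion, let $\mathfrak u$ succeed from $x(0)$. Let $\bar{\mathfrak u}$ be its componentwise projection onto $\mathcal U_{\bar d}$, which is nonempty by Assumption 4. By Peano's theorem, the equation $\tau(q,\dot q,\ddot q)=\bar{\mathfrak u}(t,x)$ has a maximal solution from $x(0)$.

This solution also solves (3) under $\mathfrak u$, for the admissible disturbance $d(t)=(\mathfrak u-\bar{\mathfrak u})(t,x(t))$. It therefore stays in the compact set $\mathcal X$, exists for all time, and satisfies the PTPB bound. Hence it is a witness for $\mathcal S_0[\tau]$.

(b) In this part, "polynomial" refers to $n,B,T,1/T,1/s$ and $\log(1/\delta)$. The first three time derivatives of (11) are polynomially bounded. Let $R$ bound the first two.

*Discretization.* The map $(x(0),t)\mapsto\tau_j(r,\dot r,\ddot r)$ has a polynomial Lipschitz constant. Restrict $t$, and each joint's pair $(q_k(0),\dot q_k(0))$, to grids of polynomial size. This changes the extrema by at most $s/2$. At a fixed grid time, $z_k=(r_k,\dot r_k,\ddot r_k)$ depends only on the initial state of joint $k$. It remains to maximize $f=\pm\tau_j$ over a product $\prod_k\mathcal G_k$ of sets of polynomial size.

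*Sampling.* Let $Z_k$ be uniform on the circle times $[-R,R]^2$. After $v_k$ and $a_k$ are divided by $R$, the entries of the stages lie in one fixed finite-dimensional space of analytic functions. Hence $Z$ is $(L_0,1/2)$-regular for an absolute constant $L_0$. Otherwise, compactness would give a function of norm one in this space that vanishes on a set of probability at least $1/2$.

By Lemmas 2 and 3(b), polynomially many samples $z^\ell$ satisfy (2) for all $\tau_j$ with probability at least $1-\delta$, where $\Gamma$ is polynomial in $n$. These samples serve only as arguments of $\hat\tau$ and are never executed on the arm. Put $\epsilon_0=s/(14n\Gamma)$, and require $\sigma(1+n^2R^2+nR)\le\epsilon_0$. Then $\hat f=\pm\hat\tau_j$ is within $\epsilon_0$ of $f$ on its whole domain.

*Dynamic programming.* Start with the empty prefix. At step $k<n$, extend every retained prefix by every element of $\mathcal G_k$. Give each resulting prefix $p$ the signature $(\hat f(p,z^\ell_{>k}))_\ell$. Retain a maximal subset whose signatures are pairwise more than $4\epsilon_0$ apart in the maximum norm. At step $n$, return the largest value of $\hat f$ among the extensions.

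Every discarded prefix $p$ has a retained prefix $p'$ whose true values at the samples differ from its own by at most $6\epsilon_0$. By (2),
$$\|f(p,\cdot)-f(p',\cdot)\|_{\sup}\le6\Gamma\epsilon_0.$$
Replacing the prefixes of a maximizer successively shows that the returned value is within $6n\Gamma\epsilon_0+\epsilon_0\le s/2$ of the grid maximum.

Finally, the functions $f(p,\cdot)$ of the retained prefixes are pairwise more than $2\epsilon_0$ apart. They lie in a ball of radius $\|f\|_{\sup}$ in $\mathcal F_k^+$, which has dimension at most 50. Comparing volumes bounds their number by $(1+\|f\|_{\sup}/\epsilon_0)^{50}$, which is polynomial. ∎
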